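# SHARP LEVELS FOR THE REVERSAL OF GAUSSIAN GEOMETRIC QUANTILE CONTOURS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Girard and Stupfler showed that, when the covariance matrix is finite, geometric quantiles of level $\alpha$ are asymptotically largest, as $\alpha\to1$, in the direction of smallest variance. We determine how far this extends to fixed levels. For every centred, non-degenerate, non-spherical Gaussian distribution, in any dimension, the statement holds exactly at every level $\alpha\ge\alpha^*=0.9035\ldots$ and fails at every level $\alpha\le\sqrt{2/3}=0.8164\ldots$ Both constants are optimal: at each level in between, it holds for some Gaussian distributions and fails for others. Examples show that no level works for all elliptical distributions, and that the companion statement on the smallest quantile has no universal level even in the Gaussian case. Under any sub-quadratic moment condition, the contours of an elliptical distribution may change orientation infinitely often.

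**Key-Words:**

- *geometric quantile; quantile contour; Gaussian distribution; sharp constant.*

**AMS Subject Classification:**

- 62H05, 62G32, 60E15.

## 1. INTRODUCTION

Consider a random vector $X$ in $\mathbb R^d$, $d\ge2$, whose distribution has no atom and is not carried by a line. The map

$$G(x)=\mathbb E\left(\frac{x-X}{\|x-X\|}\right)$$

is the gradient of the strictly convex function $x\mapsto\mathbb E(\|x-X\|-\|X\|)$, and is a homeomorphism from $\mathbb R^d$ onto the open unit ball [1, 7]. Its inverse $q$ is the geometric quantile function. The contour of level $\alpha\in(0,1)$ is the set of points $q(\alpha u)$, with $u$ in the unit sphere $S^{d-1}$.

Girard and Stupfler [3, Theorem 2.2] proved that, if $X$ has a finite covariance matrix $\Sigma$, then

$$(1-\alpha)\,\|q(\alpha u)\|^2\to\tfrac12\big(\operatorname{tr}\Sigma-u'\Sigma u\big)\quad\text{as }\alpha\uparrow1. \tag{1.1}$$

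Their Consequence 3 points out that extreme contours therefore reach farthest where the variance is smallest, whereas central contours tend to follow the data. They warn that this reversal can mislead outlier detection. A practitioner works at a fixed level, however, and (1.1) does not say to which levels the warning applies.

Other work has gone in different directions. Regularly varying tails are treated in [2], and atoms are allowed in [9]. The next term of (1.1) is obtained in [10, 11], and [11] gives moment-free bounds on $\|q(\alpha u)\|$. The reversal is displayed on simulated Gaussian samples in [4]. To our knowledge, no level at which it must occur, or cannot occur, has been established, even for Gaussian vectors. The known expansions do not provide one, because the anisotropy in (1.1) can be arbitrarily small.

We find both levels exactly for the Gaussian family. The starting point is the classical Gaussian integral for $1/\|x\|$. In the spherical case, the resulting formula for $G$ is the confluent hypergeometric one of [8]. Sign-change arguments, in the tradition of [5, 6], then reduce an arbitrary covariance matrix to two small families of integrals.

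Section 2 contains the Gaussian results and Section 3 the counter-examples. Section 4 records the numerical values that we need, and Section 5 lists some open questions. All proofs are in Section 6.

## 2. REVERSAL OF GAUSSIAN CONTOURS

From here on, $X$ is centred Gaussian, and $\Sigma$ is positive definite and not a multiple of the identity. By orthogonal equivariance, we take

$$\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad\sigma_1\ge\dots\ge\sigma_d>0,\qquad\sigma_1>\sigma_d,$$

in the canonical basis $(e_1,\dots,e_d)$. Unit eigenvectors for $\sigma_1^2$ are called *major directions*, and those for $\sigma_d^2$ *minor directions*. The contour of level $\alpha$ is *reversed* if the maximisers of $u\mapsto\|q(\alpha u)\|$ on $S^{d-1}$ are exactly the minor directions.

We first observe that two semi-axes of the contour exchange their order exactly once.

**Proposition 2.1.** *If $\sigma_i>\sigma_j$, there is $\alpha_{ij}\in(0,1)$ such that $\|q(\alpha e_i)\|-\|q(\alpha e_j)\|$ has the sign of $\alpha_{ij}-\alpha$ for every $\alpha\in(0,1)$.*

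Let $I_0$ and $I_1$ be the modified Bessel functions, and let $x_*$ be the positive root of $xI_0(x)=(1+x)I_1(x)$, which is unique by Section 4. Put

$$A(x)=\sqrt{\pi x/2}\;e^{-x}\big(I_0(x)+I_1(x)\big),\qquad\alpha^*=A(x_*)=0.9035\ldots$$

**Theorem 2.1.** *For every $d\ge2$ and every $\Sigma$ as above:*

- **(i)** *If $\alpha^*\le\alpha<1$, the contour of level $\alpha$ is reversed. Moreover, $\alpha_{ij}<\alpha^*$ whenever $\sigma_i>\sigma_j$.*
- **(ii)** *If $0<\alpha\le\sqrt{2/3}$, no minor direction maximises $u\mapsto\|q(\alpha u)\|$.*

Neither constant can be improved.

**Theorem 2.2.** *Let $\alpha\in(0,1)$.*

- **(i)** *If $\alpha<\alpha^*$, $d=2$ and $\sigma_1/\sigma_2$ is close enough to $1$, then $\|q(\alpha e_1)\|>\|q(\alpha e_2)\|$.*
- **(ii)** *Take a sequence of matrices $\Sigma$ as above, of growing dimension, with $\sigma_1^2/\operatorname{tr}\Sigma\to0$. Eventually, the maximisers of $u\mapsto\|q(\alpha u)\|$ are exactly the minor directions if $\alpha>\sqrt{2/3}$, and exactly the major directions if $\alpha<\sqrt{2/3}$.*

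**Consequence 1.** The approximate contour given by (1.1), on which the estimator of [3] is built, is reversed at all levels by construction. For Gaussian vectors, it gives the exact direction of the farthest quantile when $\alpha\ge\alpha^*$, however small the gaps between eigenvalues. This range includes the level $0.95$ used in the data analysis of [3]. When $\alpha\le\sqrt{2/3}$, the direction it gives is always wrong.

**Consequence 2.** When no variance is a sizeable part of the trace, the reversal is abrupt. The farthest quantile moves from the major to the minor directions at levels approaching $\sqrt{2/3}$, whatever the rest of the spectrum.

## 3. LIMITS TO FURTHER IMPROVEMENT

By (1.1), extreme quantiles are also asymptotically *smallest* in the major directions. This statement has no analogue of Theorem 2.1(i).

**Proposition 3.1.** *Let $\alpha\in(0,1)$ and $d=2$. If $\sigma_2/\sigma_1$ is small enough, then $e_1$ does not minimise $u\mapsto\|q(\alpha u)\|$.*

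Now let $R>0$ be a random variable independent of $X$, and let $q_R$ be the geometric quantile function of $RX$. This vector is elliptical, and its density contours have the same shape as those of $X$. Set $\delta_R(\alpha)=\|q_R(\alpha e_1)\|-\|q_R(\alpha e_d)\|$.

**Proposition 3.2.** *Fix $\Sigma$ as in Section 2.*

- **(i)** *For every $\alpha\in(0,1)$, each sign of $\delta_R(\alpha)$ is obtained for some two-valued $R$ with $\mathbb ER^2=1$.*
- **(ii)** *Let $\Phi\ge0$ be measurable and locally bounded on $[0,\infty)$, with $\Phi(t)=\mathrm o(t^2)$ at infinity. There is $R$ such that $\mathbb E\Phi(\|RX\|)<\infty$ and $\delta_R(\alpha)$ changes sign infinitely often as $\alpha\uparrow1$.*

Thus the covariance matrix does not determine the orientation of the contour at any fixed level. Moreover, no sub-quadratic moment condition guarantees an eventual reversal.

## 4. NUMERICAL VALUES

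Let $\gamma(dz)=\pi^{-1/2}z^{-1/2}e^{-z}dz$ on $(0,\infty)$. For $\lambda\ge0$ and $\lambda+\mu>0$, define

$$W_{\lambda,\mu}(z)=\left(\frac{1-\lambda z}{1+\mu z}\right)^{1/2}\mathbf 1_{\{\lambda z<1\}},\qquad F(\lambda,\mu)=\int W_{\lambda,\mu}\,d\gamma .$$

The function $F$ is strictly decreasing in each argument.

The substitution $z=x(1-\cos\varphi)$ gives $F(1/(2x),0)=A(x)$, so $A$ is increasing. It also shows that the density proportional to $z^{1/2}e^{-z}(1-z/(2x))_+^{1/2}$ has mean $x+2-xI_0(x)/I_1(x)$. These densities have a monotone likelihood ratio, so the mean increases strictly from $0$ to $3/2$. Hence $x_*$ exists and is unique, the mean equals $1$ at $x_*$, and $(1+x)I_1(x)-xI_0(x)$ has the sign of $x-x_*$.

The power series give the following rounded values.

| $x$ | $I_0(x)$ | $I_1(x)$ | $(1+x)I_1(x)-xI_0(x)$ |
|---|---|---|---|
| 1.545 | 1.691914 | 1.027097 | $-0.00005$ |
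| 1.550 | 1.697063 | 1.032243 | $0.00177$ |

In particular $A(1.545)=0.9035\ldots$ Besides, $F(0,1/(2x))=\sqrt{2x/\pi}\,e^xK_0(x)$, where $K_0$ is the modified Bessel function of the second kind, and $K_0(6/7)=0.51865\ldots$ Therefore

$$1.5<x_*<1.55,\qquad F(0,7/12)=0.9028\ldots<0.9035<\alpha^*. \tag{4.1}$$

No other numerical value of a Bessel function is used below.

## 5. CONCLUDING REMARKS

For Gaussian vectors, the reversal does not require a very extreme level. When $\Sigma$ is the $2\times2$ identity matrix, the contour of level $\alpha^*$ is the circle of radius $2\sqrt{x_*}$, which leaves about 4.5% of the mass outside.

Our constants are optimal over all dimensions. We have not determined the best pair of constants in a fixed dimension, nor whether the reversed levels of a given Gaussian distribution always form an interval. It would also be interesting to know whether a universal level exists for log-concave elliptical distributions.

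## 6. PROOFS

Paragraph 6.1 states six lemmas, Paragraph 6.2 derives the main results from them, and Paragraph 6.3 proves them.

### 6.1. Preliminary results

For $\theta\in S^{d-1}$, the function $r\mapsto\langle G(r\theta),\theta\rangle$ increases strictly from $0$ to $1$. We write it $g_j(r)$ when $\theta=e_j$. By symmetry, $q(\alpha e_j)=g_j^{-1}(\alpha)e_j$.

Given $r>0$ and a reference index $j$, put $\lambda_k=2\sigma_k^2/r^2$ and $\mu_k=\lambda_k-\lambda_j$. For $0\le z<1/\lambda_j$, let $s=z/(1-\lambda_jz)$ and

$$W(z)=\prod_{k\ne j}(1+\lambda_ks)^{-1/2}=\prod_{k\ne j}\left(\frac{1-\lambda_jz}{1+\mu_kz}\right)^{1/2},$$

$$\eta_k=\frac{\mu_kz}{1+\mu_kz},\qquad\eta_\theta=\sum_k\theta_k^2\eta_k,\qquad\phi_\theta=(1-\eta_\theta)e^{z\eta_\theta}-1.$$

Set $W=0$ on $[1/\lambda_j,\infty)$. For a weight $L\ge0$, $\mathbb E_L$ denotes expectation under the probability proportional to $L\,d\gamma$. The first lemma expresses our questions through these quantities.

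**Lemma 6.1.** *One has*

$$g_j(r)=\int W\,d\gamma,\qquad\langle G(r\theta),\theta\rangle-g_j(r)=\int W\phi_\theta\,d\gamma. \tag{6.1}$$

*Furthermore, with $\alpha=g_j(r)$:*

- **(i)** *If $\int W\phi_\theta\,d\gamma>0$ for all unit $\theta$ outside the eigenspace of $\sigma_j^2$, then the maximisers of $u\mapsto\|q(\alpha u)\|$ are the unit vectors of this eigenspace.*
- **(ii)** *For $k\ne j$, let $\Delta_k=2\,\mathbb E_W[(z-1)\eta_k]+(\mathbb E_W\eta_k)^2$. If $\Delta_k<0$, then $e_j$ is not a maximiser. If $\Delta_k>0$, it is not a minimiser.*

Call a function $\chi$ *admissible* if, for some $z_0>0$, it is negative on $(0,z_0)$, and nonnegative and nondecreasing on $[z_0,\infty)$.

**Lemma 6.2.** *Let $L_1,L_2$ be bounded weights with $\int L_1d\gamma\le\int L_2\,d\gamma$. Assume that $L_1$ is positive on a bounded interval $[0,b)$ and zero elsewhere, and that $L_2/L_1$ is quasi-convex on $[0,b)$ and equals $1$ at $0$. If $\chi$ is admissible, integrable for both weights, and $\int L_1\chi\,d\gamma\ge0$, then $\int L_2\chi\,d\gamma\ge\int L_1\chi\,d\gamma$.*

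The next three lemmas settle the bivariate case.

**Lemma 6.3.** *Let $\Sigma=\operatorname{diag}(1+\xi,1-\xi)$ with $0<\xi<1$, and let $r=2\sqrt x$. If $x=x_*$, then $g_1(r)>g_2(r)$. If $x<x_*$, then $g_1(r)<g_2(r)$ for small $\xi$, and both tend to $A(x)$ as $\xi\to0$.*

For $\mu>0$ and $c\in[0,1]$, write $\eta=\mu z/(1+\mu z)$ and $\chi_c=(1-c\eta)e^{cz\eta}-1$.

**Lemma 6.4.** *If $\lambda,\mu>0$ and $F(\lambda,\mu)=\alpha^*$, then*

$$\lambda+\mu<7/12,\qquad2\lambda+\mu<1/x_*,\qquad\int W_{\lambda,\mu}\,(z-1)\,\eta\,d\gamma>0.$$

**Lemma 6.5.** *Under the same assumptions, for every $c\in(0,1]$, the function $\chi_c$ is admissible and $\int W_{\lambda,\mu}\chi_c\,d\gamma>0$.*

The last lemma is the source of the constant $\sqrt{2/3}$.

**Lemma 6.6.** *Let $L=(1+\mu z)^{-b}$ with $\mu>0$ and $b>1/2$. If $\int L\,d\gamma\le\sqrt{2/3}$, then $2\,\mathbb E_L[(z-1)\eta]+(\mathbb E_L\eta)^2<0$.*

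### 6.2. Proofs of the main results

**Proof of Proposition 2.1:** Let $\psi(y)=y^{(d-1)/2}\prod_k(y+\sigma_k^2)^{-1/2}$ for $y>0$, and $\psi(y)=0$ otherwise. Substituting $z=r^2/(2v)$ in (6.1) gives

$$g_i(r)-g_j(r)=\frac r{\sqrt{2\pi}}\int_0^\infty e^{-r^2/(2v)}\big[\psi(v-\sigma_i^2)-\psi(v-\sigma_j^2)\big]\frac{dv}v .$$

Since $2y\psi'/\psi=-1+\sum_k\sigma_k^2/(y+\sigma_k^2)$, the function $\psi$ increases and then decreases. The bracket thus changes sign once, from negative to positive, at some $v_0$. It follows that $r^{-1}e^{r^2/(2v_0)}(g_i-g_j)(r)$ is strictly increasing. On the other hand,

$$\int_0^t(g_i-g_j)\,dr=\mathbb E\big(\|te_i-X\|-\|te_j-X\|\big)\to\mathbb E(X_j-X_i)=0\quad\text{as }t\to\infty.$$

Hence $g_i(r)-g_j(r)$ has the sign of $r-r_{ij}$ for some $r_{ij}>0$. Take $\alpha_{ij}=g_j(r_{ij})$. □

**Proof of Theorem 2.1:**

**(i)** Let $\sigma_i>\sigma_j$, take $j$ as reference index, and put $r=g_j^{-1}(\alpha)$ and $\mu=\mu_i$. Since $W\le W_{\lambda_j,\mu}$, we have $F(\lambda_j,\mu)\ge\alpha^*$. So there is $\lambda\ge\lambda_j$ with $F(\lambda,\mu)=\alpha^*$. On $[0,1/\lambda)$,

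$$\left(\frac W{W_{\lambda,\mu}}\right)^2=\frac{(1-\lambda_jz)\,\Pi\big(z/(1-\lambda_jz)\big)}{1-\lambda z},\qquad\Pi(s)=\prod_{k\ne i,j}(1+\lambda_ks)^{-1}.$$

The numerator is convex, being the perspective of the convex function $\Pi$ restricted to a line. The ratio is therefore quasi-convex, and Lemmas 6.2 and 6.5 yield

$$\int W\chi_c\,d\gamma>0,\qquad0<c\le1. \tag{6.2}$$

For $c=1$ this reads $g_i(r)>g_j(r)$, so that $\alpha_{ij}<\alpha^*$.

Now take $i=1$ and $j=d$, and let $\theta$ be a direction which is not minor. The function $z_\theta=z(1-\eta_\theta)=\sum_k\theta_k^2z/(1+\mu_kz)$ is increasing on $(0,\infty)$. Its limit is at least $1/\mu$, which exceeds $1$ by Lemma 6.4. Let $z_1$ be the point where $z_\theta=1$, and put $c=\eta_\theta(z_1)/\eta(z_1)\in(0,1]$.

Since $0\le\mu_k\le\mu$, the ratio $\eta_\theta/\eta$ is nondecreasing. Hence

$$z(1-c\eta)\le z_\theta\le1\ \text{ for }z\le z_1,\qquad1\le z_\theta\le z(1-c\eta)\ \text{ for }z\ge z_1 .$$

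The function $ye^{-y}$ increases up to $y=1$ and decreases afterwards, and $1+\phi_\theta=z_\theta e^{-z_\theta}e^z/z$. Thus $\phi_\theta\ge\chi_c$ everywhere. Inequality (6.2) and Lemma 6.1(i) complete the proof.

**(ii)** Any minor direction may serve as $e_d$. Take $j=d$, $r=g_d^{-1}(\alpha)$ and $\mu=\mu_1$. By Lemma 6.1(ii), it suffices to rule out $\Delta_1\ge0$.

Choose $b$ such that $L=(1+\mu z)^{-b}$ satisfies $\int L\,d\gamma=\alpha$. Since $W<(1+\mu z)^{-1/2}$ for $z>0$, we have $b>1/2$. The function

$$(1+\mu z)\Big(\log\frac LW\Big)'=-b+\frac12\sum_{k<d}\left[\frac{\lambda_d(1+\mu z)}{1-\lambda_dz}+\frac{\mu_k(1+\mu z)}{1+\mu_kz}\right]$$

is increasing, so $L/W$ is quasi-convex.

Put $w=\mathbb E_W\eta\in(0,1)$. The functions $\eta-w$ and $(2z-2+w)\eta$ are admissible, with expectations $0$ and $\Delta_1$ under $\mathbb E_W$. If $\Delta_1\ge0$, Lemma 6.2 gives

$$\mathbb E_L\eta\ge w\qquad\text{and}\qquad2\,\mathbb E_L[(z-1)\eta]+w\,\mathbb E_L\eta\ge0 .$$

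This contradicts Lemma 6.6. □

**Proof of Theorem 2.2:**

**(i)** By scaling, assume $\operatorname{tr}\Sigma=2$. Choose $x<x_*$ with $A(x)>\alpha$. For small $\xi$, Lemma 6.3 gives $\alpha<g_1(2\sqrt x)<g_2(2\sqrt x)$. Hence $\alpha<\alpha_{12}$.

**(ii)** Assume $\operatorname{tr}\Sigma=1$. Take $j=d$ if $\alpha^2>2/3$, and $j=1$ if $\alpha^2<2/3$. Whenever $r\to r_0\in(0,\infty)$ along the sequence, we have $\max_k\lambda_k\to0$ and $\sum_k\lambda_k\to2/r_0^2$. Therefore

$$W\to e^{-z/r_0^2},\qquad g_j(r)\to(1+r_0^{-2})^{-1/2}.$$

By monotonicity, $r=g_j^{-1}(\alpha)$ converges to the $r_0$ given by $1+r_0^{-2}=\alpha^{-2}$. We work with this $r$.

Take any sequence of unit vectors $\theta$ outside the eigenspace of $\sigma_j^2$, and let $\bar\mu=\sum_k\theta_k^2|\mu_k|>0$. The $\mu_k$ have a common sign and tend to zero uniformly. Hence $\phi_\theta/\bar\mu\to\pm z(z-1)$, with the plus sign if $j=d$ and the minus sign if $j=1$.

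Moreover, $\phi_\theta\ge-(1+z)|\eta_\theta|\ge-(1+z)\bar\mu s$. The product $Ws$ is eventually bounded, uniformly in $z$, because

$$W^{-2}\ge s^2\sum_{k<l,\ k,l\ne j}\lambda_k\lambda_l$$

and the sum tends to $2/r_0^4$. Fatou's lemma therefore applies:

$$\liminf\frac1{\bar\mu}\int W\phi_\theta\,d\gamma\ge\pm\int z(z-1)e^{-z/r_0^2}d\gamma=\pm\frac34\alpha^3\Big(\alpha^2-\frac23\Big)>0.$$

Since the sequence of directions was arbitrary, the condition of Lemma 6.1(i) holds eventually. □

**Proof of Proposition 3.1:** Fix $\sigma_1=1$, take $j=1$ and let $\sigma_2\to0$. Then $g_1(r)\to\gamma((0,r^2/2))$ for every $r$. So, at $r=g_1^{-1}(\alpha)$, the parameter $\lambda_1$ has a limit $\lambda\in(0,\infty)$.

On $(0,1/\lambda)$, the function $W|\eta_2|$ converges to $\lambda z/(1-\lambda z)$, which is not $\gamma$-integrable. Thus $w=\mathbb E_W|\eta_2|\to\infty$ by Fatou's lemma. Since $\eta_2\le0$ and $z<1/\lambda_1$, we get $\Delta_2\ge w^2-2w/\lambda_1>0$ eventually. Apply Lemma 6.1(ii). □

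**Proof of Proposition 3.2:** Let $D=g_1-g_d$ and $r_0=r_{1d}$. Then $D(r)$ has the sign of $r-r_0$ for $r>0$, and $D(0)=0$. By (1.1), $|D(r)|\le\min(1,C/r^2)$ for some $C$. For the vector $RX$, the function $g_j(r)$ is replaced by $\mathbb Eg_j(r/R)$. So, at the level $\alpha=\mathbb Eg_d(r/R)$, the sign of $\delta_R(\alpha)$ is opposite to that of $\mathbb ED(r/R)$.

**(i)** Fix $t_1\in(0,r_0)$ with $g_d(t_1)<\alpha$. Let $1/R$ take the values $t_1$ and $t_2$, with $t_2$ large and weights such that $\mathbb Eg_d(1/R)=\alpha$. As $t_2\to\infty$, the weight of $t_1$ has a positive limit and $D(t_2)\to0$. Thus $\mathbb ED(1/R)<0$ eventually.

For the other sign, fix $t_1>r_0$ with $g_d(t_1)>\alpha$ and let $t_2\to0$. Rescaling $R$ does not affect the sign of $\delta_R$.

**(ii)** We construct values $R_n$ and weights $p_n$, starting from $R_0=p_0=1$. Write $D_n(r)=\sum_{k\le n}p_kD(r/R_k)$. For any $R_n\ge2R_{n-1}$, the choice

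$$p_n=\frac{5C}{|D(r_0/2)|\,r_0^2R_n^2}\sum_{k<n}p_kR_k^2$$

gives $D_n(r_0R_n/2)<0<D_n(2r_0R_n)$. Let $\varepsilon_n$ be the smaller of the absolute values of these two numbers.

Since $\mathbb E\Phi(t\|X\|)=\mathrm o(t^2)$, we can take $R_n$ so large that

$$p_n\big(1+\mathbb E\Phi(R_n\|X\|)\big)<2^{-n}\min_{k<n}\varepsilon_k .$$

Let $\mathbb P(R=R_n)$ be proportional to $p_n$. Then $\mathbb E\Phi(\|RX\|)<\infty$, and $\mathbb ED(r/R)$ is negative at each $r_0R_n/2$ and positive at each $2r_0R_n$. □

### 6.3. Proofs of the preliminary results

**Proof of Lemma 6.1:** Insert $\|y\|^{-1}=(r\sqrt\pi)^{-1}\int_0^\infty e^{-s\|y\|^2/r^2}s^{-1/2}ds$ in the definition of $G$. Computing the Gaussian expectations gives

$$G_k(r\theta)=\frac{\theta_k}{\sqrt\pi}\int_0^\infty\frac{s^{-1/2}}{1+\lambda_ks}\prod_l\frac{\exp\{-s\theta_l^2/(1+\lambda_ls)\}}{(1+\lambda_ls)^{1/2}}\,ds=\theta_k\int W(1-\eta_k)e^{z\eta_\theta}d\gamma,$$

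where we substituted $s=z/(1-\lambda_jz)$. This proves (6.1).

**(i)** For $r'\ge r$ and any unit $\theta$,

$$\|G(r'\theta)\|\ge\langle G(r'\theta),\theta\rangle\ge\langle G(r\theta),\theta\rangle\ge\alpha.$$

Equality throughout forces $r'=r$ and $\theta$ to be in the eigenspace. For such $\theta$, we have $G(r\theta)=\alpha\theta$.

**(ii)** Let $\theta=\sqrt{1-c}\,e_j+\sqrt c\,e_k$. The formula for $G_k$ shows that $\|G(r\theta)\|^2=\alpha^2(1+c\Delta_k+\mathrm o(c))$ as $c\downarrow0$. The function $r'\mapsto\|G(r'\theta)\|$ goes continuously from $0$ to $1$. For small $c$, it therefore equals $\alpha$ at some $r'>r$ if $\Delta_k<0$, and at some $r'<r$ if $\Delta_k>0$. □

**Proof of Lemma 6.2:** The assumption on $\chi$ forces $z_0<b$. Let $\rho=L_2/L_1$.

If $\rho(z_0)>1$, quasi-convexity gives $\rho\le\rho(z_0)$ before $z_0$ and $\rho\ge\rho(z_0)$ after it. Then $(L_2-\rho(z_0)L_1)\chi\ge0$ everywhere, and the result follows.

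Otherwise, let $z_1=\sup\{z<b:\rho(z)\le1\}\ge z_0$. Both $L_2-L_1$ and $\chi-\chi(z_1)$ are nonpositive before $z_1$ and nonnegative after it. Hence $\int(L_2-L_1)\chi\,d\gamma\ge\chi(z_1)\int(L_2-L_1)\,d\gamma\ge0$. □

**Proof of Lemma 6.3:** For $|\xi|<1$, put $f(\xi)=F\big((1+\xi)/(2x),-\xi/x\big)$. Then $g_1(r)=f(\xi)$, $g_2(r)=f(-\xi)$ and $f(0)=A(x)$.

Write $F=\int_0^1\gamma(W_{\lambda,\mu}>y)\,dy$ and substitute $t=1-2y^2$. With $\zeta=x(1+t)$, the event $\{W_{\lambda,\mu}>y\}$ becomes $\{z<\zeta/(1+\xi t)\}$. Differentiating in $\xi$ gives

$$f'(\xi)=-\sqrt{\frac x{8\pi}}\int_{-1}^1t\sqrt{\frac{1+t}{1-t}}\;k_\zeta(\xi t)\,dt,\qquad k_\zeta(h)=(1+h)^{-3/2}e^{-\zeta/(1+h)}. \tag{6.3}$$

Setting $t=-\cos\varphi$ shows that $f'(0)$ is a positive multiple of $(1+x)I_1(x)-xI_0(x)$. This settles the case $x<x_*$.

Let now $x=x_*$, so that $f'(0)=0$. It suffices to prove that $f'(\xi)+f'(-\xi)>2f'(0)$ for $0<\xi<1$. Split $f'=f_++f_-$ according to the sign of $t$ in (6.3).

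*The part $t>0$.* Here $\zeta\in[1.5,3.1]$ by (4.1). The inequality $f_+(\xi)+f_+(-\xi)\ge2f_+(0)$ will follow from

$$\Theta:=e^\zeta\big(k_\zeta(h)+k_\zeta(-h)\big)\le2,\qquad0\le h<1.$$

As $\Theta$ is convex in $\zeta$, only the two endpoints need to be checked. For $\zeta=1.5$, the function $k_\zeta$ is maximal at $0$, and the bound follows.

For $\zeta=3.1$, the function $k_\zeta$ increases on $(-1,1]$. So, for $h\ge2/5$,

$$\Theta\le e^\zeta\big(k_\zeta(1)+k_\zeta(-2/5)\big)<1.67+0.28<2.$$

For $h\le2/5$, put $w=1/(1-h^2)\le25/21$. Then

$$\Theta/2=w^{3/4}e^{-\zeta h^2w}\cosh\big(\zeta hw-\tfrac32\operatorname{artanh}h\big).$$

Using $h\le\operatorname{artanh}h\le hw$, $\log w\le h^2w$ and $\log\cosh y\le y^2/2$, we get

$$\log\frac\Theta2\le h^2w\left[\frac34-\zeta+\frac{(\zeta w-3/2)^2}{2w}\right]\le h^2w\,(0.75-3.1+2.02)\le0.$$

*The part $t<0$.* We show that $f_-$ is strictly convex on $(-1,1)$. Let $N(z)=z^{5/2}e^{-z}$, so that $N''(z)=z^{1/2}e^{-z}(z^2-5z+15/4)$. Then $k_\zeta''(h)=(1+h)^{-7/2}z^{-1/2}N''(z)$ at $z=\zeta/(1+h)$. After the substitution $y=(1+t)/(1+\xi t)$, we find that $f_-''(\xi)$ is a positive multiple of

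$$\int_0^1\omega(y)(1-y)N''(xy)\,dy,\qquad\omega(y)=\left(\frac{1-y}{1-\xi y}\right)^{3/2}\left(\frac{1-y}{2-(1+\xi)y}\right)^{1/2}.$$

The function $\omega$ is positive and decreasing on $(0,1)$. On this interval, $N''(xy)$ changes sign once, from positive to negative, at some $y_0$. The integral is therefore at least

$$\omega(y_0)\int_0^1(1-y)N''(xy)\,dy=\omega(y_0)\,N(x)/x^2>0.\qquad\square$$

**Proof of Lemma 6.4:** Write $\Lambda=\lambda+\mu$, $T=\lambda+\Lambda$, $\ell=1-\lambda z$ and $h=1+\mu z$. Since $\ell/h\le1/(1+\Lambda z)$, we have $\alpha^*\le F(0,\Lambda)$. Thus $\Lambda<7/12$ by (4.1).

*Step 1: identities.* In this proof, expectations refer to the density proportional to $z^{1/2}e^{-z}\ell^{1/2}h^{-3/2}$ on $(0,1/\lambda)$. Put

$$m=\mathbb Ez,\qquad a=\mathbb E(h/\ell),\qquad U=\mathbb E(z/\ell),\qquad V=\mathbb E(z/h),$$

$$v=\operatorname{Var}z,\qquad Q=\operatorname{Cov}(z,z/\ell),\qquad p=3\operatorname{Cov}(z,z/h).$$

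These quantities are positive. Like $F$, they are smooth in $(\lambda,\mu)$, as the substitution $z=y/\lambda$ shows. Multiply the density by $z$, and then by $z(z-m)$. The derivative of each product integrates to zero, which gives

$$2m=3-\lambda U-3\mu V,\qquad2v=2m-\lambda Q-\mu p. \tag{6.4}$$

Directly from the definitions,

$$a=1+\Lambda U,\qquad\lambda Q=(1-\lambda m)U-m,\qquad\mu p=3m-3(1+\mu m)V. \tag{6.5}$$

Differentiation gives $\partial_\lambda m=-Q/2$, $\partial_\mu m=-p/2$ and $\partial_\mu a=(3aV-U)/2$. Rescaling $z$ gives $\lambda\partial_\lambda a+\mu\partial_\mu a=\operatorname{Cov}(z,h/\ell)=\Lambda Q$.

The curve $F=\alpha^*$ is a smooth graph $\mu\mapsto\lambda(\mu)$ joining $(\lambda,\mu)=(1/(2x_*),0)$ to the given point. With primes denoting derivatives along it, we have $\lambda'=-\partial_\mu F/\partial_\lambda F=-1/a$. Hence

$$T'=1-\frac2a,\qquad2m'=\frac Qa-p,\qquad2a\lambda a'=(a\lambda+\mu)(3aV-U)-2\Lambda Q. \tag{6.6}$$

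We claim that $a<2$ and $m>1$ on the curve for $\mu>0$. The first inequality yields $T<1/x_*$, and the second is the last assertion of the lemma.

At $\mu=0$, with $t=2x_*>3$, we have $m=V=1$, $U=t$, $a=2$, $Q=t(t-2)$ and $p=3v=6-3t/2$. Therefore

$$m'=\tfrac14(t-3)(t+4)>0,\qquad a'=-\tfrac12(t-3)(t+2)<0,$$

and the claim holds for small $\mu>0$. Suppose that it fails for the first time at some $\mu>0$. At that point $a\le2$, $m\ge1$, $T<2/3$ and $\Lambda<7/12$. Moreover, either $a=2$ and $a'\ge0$, or $m=1$ and $m'\le0$.

*Step 2: the case $a=2$.* Equations (6.4)–(6.6) give $\lambda\Lambda Q=1-mT$, so that $1\le m<1/T$, and

$$4\lambda a'=\frac T\Lambda-\frac{4T(m-1)}\mu-\frac{2(1-mT)}\lambda .$$

The right-hand side is affine in $m$. It is negative at both $m=1$ and $m=1/T$, because $T<2(1-T)$ and $\lambda,\mu<\Lambda$. Thus $a'<0$, a contradiction.

*Step 3: the case $m=1$.* Here $Q\le ap$ by (6.6). Put $\varepsilon=1-3T/2>0$. Equations (6.4) and (6.5) give

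$$\Lambda p=\frac12-\frac\varepsilon\mu-\frac{\lambda(1+\mu)}{\mu^2}(2-a),\qquad(1-\lambda)a=1+\mu+\lambda\Lambda Q .$$

The first identity implies $\Lambda p<1/2$, whence $\Lambda Q<a/2\le1$. The second then implies $(1-\lambda)a<1+\Lambda$ and $(2-3\lambda)(2-a)>\mu+2\varepsilon$. Consequently,

$$\Lambda p<\frac12-\frac\varepsilon\mu-\frac{\lambda(1+\mu)(\mu+2\varepsilon)}{\mu^2(2-3\lambda)}. \tag{6.7}$$

We next bound $p$ from below. Since $m=1$,

$$\mathbb E\frac{(z-1)^2}h=\frac{(1+\mu)p}3\le\frac{(1+\Lambda)p}3,\qquad\mathbb E\frac{(z-1)^2}\ell=(1-\lambda)Q\le(1+\Lambda)p .$$

The identity $\Lambda=\lambda h+\mu\ell$ and the Cauchy–Schwarz inequality now give

$$\Lambda v=\lambda\,\mathbb E[(z-1)^2h]+\mu\,\mathbb E[(z-1)^2\ell]\ge\frac{(3\lambda+\mu)v^2}{(1+\Lambda)p}.$$

As $v\ge1-Tp/2$ by (6.4), we obtain

$$\frac1p\le\frac T2+\frac{\Lambda(1+\Lambda)}{\Lambda+2\lambda}. \tag{6.8}$$

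It remains to see that (6.7) and (6.8) are incompatible, as inequalities between the numbers $p$, $\lambda$ and $\Lambda$. By (6.7), $\varepsilon<\mu/2$, that is, $2\Lambda+\lambda>1$. Hence $\Lambda>1/3$ and $p<3/2$.

Keep $p$ and $\lambda$ fixed, and increase $\Lambda$ to $\min(7/12,\,2/3-\lambda)$. The right-hand side of (6.8) increases, and that of (6.7) increases at a rate of at least $3/(2\mu)>p$. Both inequalities are thus preserved, and two cases remain.

If $\lambda\ge1/12$, then $\varepsilon=0$ and $\mu\le1/2$. Inequality (6.7) gives $(2/3-\lambda)p<1/2-12\lambda/7$, so $1/p>49/30$. But (6.8) gives $1/p\le169/108<49/30$.

If $\lambda=y/12$ with $0<y<1$, then $\Lambda=7/12$ and (6.7) reads

$$\frac{7p}{12}<\frac1{7-y}\left[2+y-y\,\frac{(19-y)(10-4y)}{3(7-y)(8-y)}\right].$$

The last fraction is at least $6/7$, since $7(19-y)(10-4y)-18(7-y)(8-y)=(1-y)(322-10y)$. The bracket is therefore at most $15/7$. Together with (6.8), this yields

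$$\frac{49}{15}(7-y)<\frac{12}p\le\frac{7+y}2+\frac{133}{7+2y}.$$

The right-hand side is convex in $y$, and is smaller than the affine left-hand side at both $y=0$ and $y=1$. This contradiction proves the claim. □

**Proof of Lemma 6.5:** We have

$$\log(1+\chi_c)=c\eta\left[z-\int_0^1\frac{1+\mu z}{1+(1-cy)\mu z}\,dy\right].$$

The bracket is convex in $z$, equals $-1$ at $0$, and tends to infinity since $\mu<1$. As $\eta$ is positive and increasing, $\chi_c$ is admissible.

Let $J(c)=\int W_{\lambda,\mu}\chi_c\,d\gamma$. Then $J(0)=0$, and $J'(0)>0$ by Lemma 6.4. By (6.1), $J(1)=g_1(r)-g_2(r)$ for the distribution of Lemma 6.3 with $\xi=\mu/(2\lambda+\mu)$ and $r^2=4/(2\lambda+\mu)$. Lemma 6.4 gives $r>2\sqrt{x_*}$, and Lemma 6.3 gives $2\sqrt{x_*}>r_{12}$, in the notation of the proof of Proposition 2.1. Hence $J(1)>0$.

Put $P=z\eta$, an increasing function with $P/P'=z(1+\mu z)/(2+\mu z)$. In

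$$J'(c)=\int W_{\lambda,\mu}\,\eta\,(z-1-cP)\,e^{cP}d\gamma,$$

write $cPe^{cP}=(P/P')(e^{cP})'$ and integrate by parts. The boundary terms vanish, and

$$J'(c)=\int\frac{W_{\lambda,\mu}\,\eta}{2+\mu z}\,H\,e^{cP}d\gamma,\qquad H(z)=(1-\mu)z-\frac12+\frac{\mu z}{2+\mu z}-\frac{\lambda z(1+\mu z)}{2(1-\lambda z)}.$$

The function $H$ is strictly concave on $(0,1/\lambda)$ and negative near both endpoints. Since $J'(0)>0$, it is positive exactly on some interval $(z_1,z_2)$.

Suppose that $J(c)\le0$ for some $c\in(0,1)$. Then there are $0<c_1<c_2$ with $J'(c_1)<0<J'(c_2)$. Choose constants $B_0,B_2$ such that $B_0e^{-c_1P}+B_2e^{(c_2-c_1)P}=1$ at $z_1$ and $z_2$. Both are positive, since otherwise this expression would be strictly monotone in $P$.

By convexity in $P$, the function $B_0+B_2e^{c_2P}-e^{c_1P}$ has the sign of $-H$. Thus $B_0J'(0)+B_2J'(c_2)-J'(c_1)<0$, a contradiction. □

**Proof of Lemma 6.6:** Put $t=1/\mu$ and $t_b=2b-b/(2b+1)$, and note that $t_b>3b/2$.

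*Step 1: $t<t_b$.* Let $Z$ be gamma distributed with shape $1/2$ and rate $3/2$. Its first three moments are $1/3$, $1/3$ and $5/9$. Since

$$\int L\,d\gamma=\sqrt{2/3}\;\mathbb E\exp\{Z/2-b\log(1+Z/t)\},$$

Jensen's inequality gives $b\,\mathbb E\log(1+Z/t)\ge1/6$. By the Cauchy–Schwarz inequality,

$$\mathbb E\log\Big(1+\frac Zt\Big)=\frac1{3t}-\frac1{t^2}\,\mathbb E\int_0^1\frac{yZ^2}{1+yZ/t}\,dy\le\frac1{3t}-\frac1{6t^2+20t/3}.$$

It follows that $b\ge t/2+9t/(36t+22)$. This lower bound increases with $t$. It exceeds $b$ at $t=t_b$, because $t_b/2=b-b/(4b+2)$ and $18t_b>22b$. Hence $t<t_b$.

*Step 2: a recursion.* Let $m_n$ and $w_n$ be the means of $z$ and $\eta$ under $\mathbb E_{\eta^nL}$. Integration by parts gives $m_n=n+\frac12-(b+n)w_n$, and the identity $z=\eta\,(t+z)$ gives $m_n=w_n(t+m_{n+1})$. Therefore

$$\frac{n+1/2}{m_n}=1+\frac{b+n}{t+m_{n+1}},\qquad w_0=\frac1{2(t+b+m_1)}. \tag{6.9}$$

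Suppose that the lemma fails, which means $m_1\ge1-w_0/2$. Then $m_1>1/2$, so $w_0<1/2$ and $m_1>3/4$. Using the formula for $w_0$ once more, we get $m_1>1-1/(4t+4b+3)$. By (6.9) with $n=1$,

$$m_2>2b+2-t-\frac{6(b+1)}{4t+4b+5}.$$

The right-hand side decreases in $t$, and $4t_b+4b+5>12b+3$. Thus

$$m_2>2-\frac1{4b+2}-\frac3{8b+2}>2-\frac3{4b+2}=:M. \tag{6.10}$$

*Step 3: the opposite bound.* Let $\kappa=\sup_{n\ge2}m_n/(n+\frac12)\in(0,1]$. By (6.9), and since a ratio of positive affine functions of $n$ is monotone,

$$\frac1\kappa\ge1+\inf_{n\ge2}\frac{b+n}{t_b+\kappa(n+3/2)}=1+\min\left(\frac{b+2}{t_b+7\kappa/2},\ \frac1\kappa\right).$$

The minimum must be its first entry. This says that $\Psi(\kappa)\le0$, where

$$\Psi(y)=\tfrac72y^2+\big(t_b+b-\tfrac32\big)y-t_b .$$

The function $\Psi$ is convex and negative at $0$, and $0<2M/5<\kappa$ by (6.10). Hence $\Psi(2M/5)<0$. However,

$$\Psi(2M/5)=\frac{2(2b-1)(10b+1)(b+2)}{25(2b+1)^2}>0.$$

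This contradiction completes the proof. □
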